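# Three Estimands for the Win Ratio: The Exact Joint Range of Population-Level, Matched and Individual Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise comparisons of hierarchical outcomes give rise to three causal measures. A treated patient can be compared with a random control, with a control who has the same covariates, or with their own counterfactual. The third measure is not identifiable, and Even and Josse (2025) proposed the second as a closer substitute for it than the first. We determine exactly which values the three measures can take together, assuming only that the comparison rule is complete and transitive. The answer is an explicit subset of the unit cube, described by the area of a square cut by a circle and a line. After a change of scale, the same set describes the three Win Ratios with ties discarded. On the probability scale, matching can reduce the distance to the individual measure by $1/2$ and can increase it by $3/8$, and both constants are sharp. We also obtain the sharp interval for the individual measure given the other two. This interval is wide near the null, but can shrink to a point when the two identifiable measures disagree. Finally, for real outcomes whose marginal densities have a monotone likelihood ratio, we determine, up to closure, the joint range when these marginals are known.

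## 1 Introduction

The Win Ratio (Pocock et al., 2012) and Generalized Pairwise Comparisons (Buyse, 2010) evaluate a treatment by ranking outcomes according to clinical priorities. Their causal meaning depends on who is compared with whom. Write $y\succ y'$ when outcome $y$ is preferred to $y'$. Let $Y_i(1),Y_i(0)$ be the potential outcomes of patient $i$, and $X_i$ the covariates. Leaving ties aside for now, Even and Josse (2025) distinguish three measures:

$$
\begin{aligned}
\tau_{\rm pop}&=\mathbb P(Y_i(1)\succ Y_j(0)),\\
\tau_\star&=\mathbb E\big[\mathbb P(Y_i(1)\succ Y_j(0)\mid X_i,\ X_j=X_i)\big],\\
\tau_{\rm indiv}&=\mathbb P(Y_i(1)\succ Y_i(0)).
\end{aligned}
$$

In a randomized trial, complete pairings estimate $\tau_{\rm pop}$. Even and Josse show that nearest-neighbor pairings estimate $\tau_\star$, under regularity conditions. The last measure is the proportion of patients who benefit, and it is not identifiable. Their main argument for $\tau_\star$ is that it should be the better proxy for $\tau_{\rm indiv}$, and they give populations in which matching corrects the recommendation made by $\tau_{\rm pop}$.

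Matching can also turn a correct recommendation into a wrong one.

**Example 1.** Consider five strata of three patients each. In stratum $k\in\{1,2,3,4\}$, the pairs $(Y(1),Y(0))$ are $(2,3)$, $(4,5)$ and $(6,1)$, with $10k$ added to every outcome. In the fifth stratum all three pairs equal $(0,100)$. Then

$$
\tau_{\rm pop}=\tfrac{26}{75},\qquad \tau_\star=\tfrac{8}{15},\qquad \tau_{\rm indiv}=\tfrac{4}{15}.
$$

Treatment harms 11 of the 15 patients, and only the matched measure recommends it.

Examples in either direction leave the general question open: *which triples $(\tau_{\rm pop},\tau_\star,\tau_{\rm indiv})$ are possible?* Every distribution-free comparison of the three measures is a statement about this set. The purpose of this paper is to compute it.

### 1.1 Contributions and outline of the paper

Section 2 gives the framework and recalls the bounds between two measures at a time. Throughout, the comparison rule is complete and transitive.

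In Section 3 we determine the joint range (Theorem 1), and show that discarding ties leads to the same set (Theorem 2). This set is strictly smaller than the one allowed by the pairwise bounds. For instance, when $\tau_{\rm pop}=1/8$ and $\tau_\star=1/2$, those bounds allow any $\tau_{\rm indiv}\in[0,1/2]$, whereas the only possible value is $1/2$. We deduce sharp answers to two questions: how much matching can help or hurt (Corollary 1), and what the two identifiable measures reveal about the third (Corollary 2).

In Section 4 we suppose that the outcome distribution of each arm is known. For real outcomes with a monotone likelihood ratio, we find the closure of the set of possible pairs $(\tau_\star,\tau_{\rm indiv})$ (Theorem 3).

Proofs are in the appendices.

### 1.2 Related works

**Causal measures for pairwise comparisons.** Hand (1992) observed that $\tau_{\rm pop}$ and $\tau_{\rm indiv}$ can point in opposite directions. The first four strata of Example 1 are instances of his paradox. Fay et al. (2018) and Greenland et al. (2020) discuss its consequences, and Mao (2018) studies the estimation of $\tau_{\rm pop}$. The measure $\tau_\star$ of Even and Josse (2025) is related to the stratified Win Ratio (Dong et al., 2018). Even and Josse bound its error by distances that involve the unobserved joint law of the potential outcomes. Parnas et al. (2026) give conditions under which the conditional versions of $\tau_\star$ and $\tau_{\rm indiv}$ coincide. Our bounds need no information on that joint law.

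**Bounds on the probability of benefit.** Sharp bounds on $\tau_{\rm indiv}$ from the two marginal laws go back to Makarov (1982) and Frank et al. (1987). Fan and Park (2010) apply them conditionally on covariates, and Lu et al. (2018) treat ordinal outcomes. The conditional bounds require the outcome law in each arm at every covariate value. When those laws are available, they are at least as tight as ours. We ask what follows when the covariates enter only through the single number $\tau_\star$.

**ROC curves and exact regions.** The measures $\tau_{\rm pop}$ and $\tau_\star$ are the area under a pooled ROC curve and the average area under covariate-specific curves. Pooling is known to attenuate a concave ROC curve shared by all strata (Pepe, 2003, Chapter 6). We impose no shape on these curves. Our question is similar in spirit to the determination of the joint range of Kendall's tau and Spearman's rho by Schreyer et al. (2017). To our knowledge, the joint range of the three win probabilities has not been determined before.

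## 2 Causal framework for the three win probabilities

### 2.1 Definitions and assumptions

Covariates and outcomes take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$.

**Assumption 1 (Clinical order).** The relation $\succeq$ on $\mathcal Y$ is measurable and transitive, and any two outcomes are comparable. The win function is

$$
w(y|y')=\mathbf 1\{y\succ y'\}+\vartheta\,\mathbf 1\{y\sim y'\}
$$

for a fixed tie value $\vartheta\in[0,1]$.

This covers real and ordinal outcomes, as well as the lexicographic order on $\mathbb R^d$. It excludes intransitive rules, which can arise from thresholds of clinical relevance or from pair-specific follow-up times.

A *population* is such an ordered space together with a joint law of $(X,Y(1),Y(0))$. Let $\widetilde Y(0)$ be an independent draw from the law of $Y(0)$. Let $Y^{(X)}(0)$ be a conditionally independent draw from the law of $Y(0)$ given $X$. We set

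$$
\tau_{\rm pop}=\mathbb E\,w(Y(1)|\widetilde Y(0)),\qquad
\tau_\star=\mathbb E\,w(Y(1)|Y^{(X)}(0)),\qquad
\tau_{\rm indiv}=\mathbb E\,w(Y(1)|Y(0)).
$$

For $\vartheta=1/2$, the corresponding Net Benefits are $2\tau-1$.

SUTVA, unconfoundedness and positivity identify the first two measures. They place no restriction on the population, since treatment can always be assigned by an independent coin.

**Notations.** We write $(p,s,q)=(\tau_{\rm pop},\tau_\star,\tau_{\rm indiv})$ and call it the *triple* of the population. For real outcomes, $F_t$ is the distribution function of $Y(t)$. We put $x_+=\max(x,0)$.

### 2.2 Comparisons of two measures at a time

For real outcomes and every $y$,

$$
q\ \ge\ \mathbb P(Y(0)\le y<Y(1))\ \ge\ F_0(y)-F_1(y). \tag{1}
$$

This is Makarov's bound. For continuous marginals, integrating $F_0\le\min(1,F_1+q)$ against $dF_1$ gives $p\le 1-(1-q)^2/2$. The same argument applies with the arms exchanged, within strata, and to the pair $(Y(1),Y^{(X)}(0))$. It leads to

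$$
\tfrac12 v^2\le u\le 1-\tfrac12(1-v)^2
\qquad\text{for }(u,v)\in\{(p,q),(s,q),(p,s)\}. \tag{2}
$$

We regard (2) as known. The difficulty is that the populations which are extreme for one pair need not be compatible with those which are extreme for another.

## 3 Joint range of the three causal measures

### 3.1 Win Proportion, Net Benefit and Win Ratio

**Definition 1.** For $\lambda\in[0,1]$ and $c\ge0$, let

$$
K_{\lambda,c}=\Big\{(a,b)\in[0,1]^2:\ a^2+b^2\le 1+2c,\quad a+b\le 1+\lambda-\tfrac{\lambda^2}{2}+c\Big\},
$$

and let $A(\lambda,c)=1-\operatorname{area}(K_{\lambda,c})$. Define

$$
\Gamma(p,q)=\inf_{\lambda\in[0,1],\ c\ge0}\Big\{\lambda q+c+2\sqrt{p\,A(\lambda,c)}\Big\}.
$$

Let $\mathcal R$ be the closed set of points $(p,s,q)\in[0,1]^3$ such that

$$
\tfrac12q^2\le p\le1-\tfrac12(1-q)^2,
\qquad
1-\Gamma(1-p,1-q)\le s\le\Gamma(p,q).
$$

**Theorem 1 (Exact joint range).**

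1. Under Assumption 1, the triple of every population belongs to $\mathcal R$.
2. Every point of $\mathcal R$ is the triple of a population with lexicographically ordered outcomes in $\mathbb R^4$ and no ties between arms. It is also a limit of triples of populations with finitely many strata and outcome levels.

Three choices of parameters give simple inequalities.

- For $c=\lambda^2/2$, the disc constraint is redundant and $A=(1-\lambda)^2/2$. Hence
$$
s\le\lambda q+(1-\lambda)\sqrt{2p}+\lambda^2/2,\qquad \lambda\in[0,1]. \tag{3}
$$
- For $c=\bar c(\lambda):=1-\lambda+\lambda^2/2$, the set $K_{\lambda,c}$ is the whole square. Taking $\lambda=1-q$ gives
$$
s\le1-(1-q)^2/2. \tag{4}
$$
- For $\lambda=1$ and $c=0$, it is a quarter disc. Hence
$$
s\le q+\sqrt{(4-\pi)\,p}. \tag{5}
$$

The proof of the upper bound separates what happens within strata from what happens between them. The first part is the following inequality, in which every term is an average over strata. Call a measurable map $(a,b):\mathcal Y\to K_{\lambda,c}$ a *monotone score* if $y\succeq y'$ implies $a(y)\le a(y')$ and $b(y)\ge b(y')$.

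**Proposition 1.** Under Assumption 1, every monotone score satisfies

$$
\tau_\star\le\lambda\,\tau_{\rm indiv}+c+\mathbb E[1-a(Y(1))]+\mathbb E[1-b(Y(0))].
$$

The second part chooses a score for which the last two terms add up to at most $2\sqrt{pA(\lambda,c)}$.

The populations that make these inequalities tight have a simple form. In each stratum, a fraction $1-\alpha$ of treated outcomes lies at the bottom of the scale, and a fraction $1-\beta$ of control outcomes lies at the top. All other outcomes lie in a narrow window specific to the stratum. The pair $(\alpha,\beta)$ varies between strata. It lies on the circle of Definition 1, or equals $(0,0)$ or $(1,1)$.

The Win Ratio itself discards ties, whose frequency differs between the three types of comparison. It is therefore not covered by any fixed choice of $\vartheta$. For each type, let $\mathrm{WR}\in[0,\infty]$ be the probability of a win divided by the probability of a loss.

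**Theorem 2 (Win Ratio).** Consider the populations satisfying Assumption 1 in which none of the three comparisons is almost surely a tie. Over these populations, the range of

$$
\left(\frac{\mathrm{WR}_{\rm pop}}{1+\mathrm{WR}_{\rm pop}},\
\frac{\mathrm{WR}_{\star}}{1+\mathrm{WR}_{\star}},\
\frac{\mathrm{WR}_{\rm indiv}}{1+\mathrm{WR}_{\rm indiv}}\right)
$$

is exactly $\mathcal R$, with the convention $\infty/(1+\infty)=1$.

The two corollaries below therefore hold on this scale as well.

### 3.2 Is the matched measure the better proxy?

**Corollary 1.** Under Assumption 1, the following statements hold.

1. We have
$$
-\tfrac12\ \le\ |\tau_\star-\tau_{\rm indiv}|-|\tau_{\rm pop}-\tau_{\rm indiv}|\ \le\ \tfrac38,
$$
and both bounds are attained.
2. If $|\tau_\star-\tau_{\rm pop}|>2\sqrt3-3\approx0.464$, then $\tau_\star$ is strictly closer to $\tau_{\rm indiv}$ than $\tau_{\rm pop}$ is. No smaller constant has this property.
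3. If $\tau_{\rm indiv}=0$, then $\tau_\star^2\le(4-\pi)\,\tau_{\rm pop}$. Equality is possible for every value $\tau_{\rm pop}\le(4-\pi)/\pi^2$.

The largest possible gain from matching thus exceeds the largest possible loss, but the loss can be substantial. The triple $(1/2,7/8,1/2)$ occurs without ties. Its population-level and individual Win Ratios both equal 1, while its matched Win Ratio equals 7. A general preference for $\tau_\star$ as a proxy must therefore rest on further assumptions about the population.

### 3.3 From the identifiable measures to the individual one

Define

$$
\underline q(p,s)=\max\left\{0,\ \ 1-\sqrt{2(1-p)},\ \ \sup_{\lambda\in(0,1],\ c\ge0}\frac{s-c-2\sqrt{pA(\lambda,c)}}{\lambda}\right\}.
$$

**Corollary 2 (Sharp interval).** Suppose that $(\tau_{\rm pop},\tau_\star)=(p,s)$ for some population satisfying Assumption 1. Over all such populations, the values of $\tau_{\rm indiv}$ form exactly the interval

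$$
\big[\,\underline q(p,s),\ 1-\underline q(1-p,1-s)\,\big].
$$

If $p\le1/2$, then in particular

$$
\sqrt{2p}-\sqrt{2\big(\sqrt{2p}-s\big)}\ \le\ \tau_{\rm indiv}\ \le\ \sqrt{2p}. \tag{6}
$$

If $s^2=2p$ or $(1-s)^2=2(1-p)$, then $\tau_{\rm indiv}=\tau_\star$.

At $p=s=1/2$ the interval is $[0,1]$. Disagreement between the two measures, however, carries information. For fixed $s$, the function $\underline q(\cdot,s)$ is nonincreasing on $[0,1/2]$. A *less* favorable population-level result can thus raise the guaranteed individual benefit.

**Example 2.** Let $\tau_\star=0.595$. If $\tau_{\rm pop}=0.5$, then $\tau_{\rm indiv}$ can be any number in $[0.1,1]$. If $\tau_{\rm pop}=0.18$, then (6) forces $0.5\le\tau_{\rm indiv}\le0.6$.

**Remark 1 (Omitted covariates).** Let $X'$ be a set of covariates containing $X$. Making the potential outcomes conditionally independent given $X'$ leaves $p$ and $s$ unchanged, and turns $q$ into the measure matched on $X'$. Conversely, that measure equals $q$ when $X'$ determines both potential outcomes. Corollary 2 therefore also gives the exact range of values that matching on additional covariates can produce.

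## 4 Sharp bounds *via* the marginal distributions

Trials usually report the outcome distribution in each arm, which contains more information than $\tau_{\rm pop}$. Proposition 1 can use this information for any marginals. We now show that it gives the exact answer for a standard class.

**Assumption 2 (Monotone likelihood ratio).** Outcomes are real, $Y(t)$ has density $f_t$, and $f_0/f_1$ is nondecreasing on $\{f_0+f_1>0\}$, with values in $[0,\infty]$.

This includes Gaussian and logistic shifts, and proportional hazards for uncensored times with densities, when treatment is marginally unfavorable. The favorable case follows by exchanging the arms. Put

$$
\Omega=\int\min(f_0,f_1),\qquad
M(\lambda,c)=\int\min_{(a,b)\in K_{\lambda,c}}\big\{(1-a)f_1(y)+(1-b)f_0(y)\big\}\,dy.
$$

**Theorem 3 (Known marginals).** Fix densities satisfying Assumption 2. Over all populations with these marginals, the closure of the set of pairs $(\tau_\star,\tau_{\rm indiv})$ is

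$$
\Big\{(s,q):\ 0\le q\le\Omega,\quad \tfrac12q^2\le s\le\inf_{\lambda\in[0,1],\ c\ge0}\big[\lambda q+c+M(\lambda,c)\big]\Big\}. \tag{7}
$$

The constraint $0\le q\le\Omega$ is Makarov's interval. The remaining constraints describe what knowledge of $\tau_\star$ adds to it.

**Remark 2 (Wrong reversals with regular marginals).** On $K_{\lambda,c}$ we have $2-a-b\ge\bar c(\lambda)-c$, so $c+M(\lambda,c)\ge\Omega\,\bar c(\lambda)$. Also $M(0,0)=\Omega$. For $\Omega>0$, the upper limit in (7) therefore lies between $\Omega-(\Omega-q)^2/(2\Omega)$ and $\Omega$. It follows that $\tau_{\rm indiv}<1/2<\tau_\star$ is possible if and only if $\Omega>1/2$. For Gaussian marginals with equal variances, this covers every harmful shift smaller than about $1.35$ standard deviations.

## 5 Conclusion and open directions

We have determined all distribution-free relations between the population-level, matched and individual win probabilities for complete and transitive comparison rules. Matching does not always bring the estimand closer to the individual effect, and the possible gain and loss are now known exactly. The two identifiable measures can be much more informative together than separately, which is a reason to report both.

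Several questions remain open. Our inequalities hold for a fixed number of strata or outcome levels, but need not be sharp there. We do not know the exact range for given marginals outside Assumption 2, and we have not treated intransitive rules. Longer chains of nested covariate sets lead to martingale transforms of the summation operator, studied by Wenzel (2004). We do not know their exact range even for four measures.

## A Proof: Upper bounds

We write $K=K_{\lambda,c}$ and $A=A(\lambda,c)$ when the parameters are fixed.

### A.1 Two lemmas

**Lemma 1 (Finite approximation).** Fix a population and bounded measurable functions $\varphi_0,\varphi_1$ on $\mathcal Y$. The vector $\big(p,s,q,\mathbb E\varphi_1(Y(1)),\mathbb E\varphi_0(Y(0))\big)$ is a limit of the corresponding vectors for populations with finite support.

*Proof.* Draw $X_1,\dots,X_n$ independently. For each $k$, draw $n$ conditionally independent pairs of potential outcomes given $X_k$. Consider the uniform population on these $n^2$ patients, with covariate $k$.

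Each of its five quantities has expectation within $1/n$ of the original one. Each is a function of $n$ independent clusters, and changes by at most $2/n$ when one cluster is replaced. Its variance is therefore $O(1/n)$ by the Efron–Stein inequality. The vector converges in probability, so suitable realizations converge. ∎

A population with finite support can be *smoothed* as follows. Code its ordered outcome classes by integers. Independently add $1/3$ to $Y(1)$ with probability $\vartheta$, and $-1/3$ otherwise. Then add independent uniform noise on $[0,1/4]$ to both outcomes.

Strict comparisons are unchanged, and a tie becomes a win with probability $\vartheta$. The triple is therefore unchanged. The new population has no ties, and its conditional distribution functions are continuous and piecewise linear. Distinct classes occupy disjoint intervals, so a monotone score becomes a monotone step function.

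For $\alpha,\beta\in[0,1]$, define

$$
G_\lambda(\alpha,\beta)=\max_{L\ge0}\Big\{\alpha\beta-\tfrac12(\alpha+\beta-1-L)_+^2-\lambda L\Big\}=\alpha\beta-H_\lambda(\alpha+\beta-1). \tag{8}
$$

Here $H_\lambda(t)$ equals $0$ for $t\le0$, $t^2/2$ for $0\le t\le\lambda$, and $\lambda t-\lambda^2/2$ for $t\ge\lambda$.

**Lemma 2.** For $(a,b)\in K$ and $(\alpha,\beta)\in[0,1]^2$,

$$
G_\lambda(\alpha,\beta)\le c+(1-a)\alpha+(1-b)\beta.
$$

Equality holds at $(\alpha,\beta)=(a,b)$ if $(a,b)$ is on the circle of Definition 1. It holds at $(\alpha,\beta)=(1,1)$ if $(a,b)$ is on the line of Definition 1.

*Proof.* Let $\Phi=G_\lambda-(1-a)\alpha-(1-b)\beta$. On the strip $0\le\alpha+\beta-1\le\lambda$,

$$
\Phi(\alpha,\beta)=\tfrac12(a^2+b^2-1)-\tfrac12\big[(\alpha-a)^2+(\beta-b)^2\big]\le c.
$$

The rest of the square consists of two possibly degenerate triangles. On each, $\Phi$ equals $\alpha\beta$ plus an affine function. It is thus harmonic, and affine along the sides parallel to the axes. Its maximum on each triangle is attained on the strip or at the corner $(0,0)$ or $(1,1)$. At these corners,

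$$
\Phi(0,0)=0\le c,\qquad \Phi(1,1)=a+b-(1+\lambda-\lambda^2/2)\le c.
$$

This proves the inequality and the second equality case. For the first, $H_\lambda(t)\le t^2/2$ gives $\Phi(a,b)\ge(a^2+b^2-1)/2=c$. ∎

### A.2 Proof of Proposition 1

By Lemma 1 we may work with a smoothed finite population and a step score. Every term is an average over strata, so it suffices to treat a single stratum. Put $L=q$.

**Reparametrization.** Regard $D=F_0-F_1$ as a function of $u=F_0+F_1\in[0,2]$. It is 1-Lipschitz, vanishes at both ends, and is at most $L$ by (1). Since $F_0=(u+D)/2$ and $F_1=(u-D)/2$, integration by parts gives

$$
s=\int F_0\,dF_1=\frac12+\frac12\int_0^2D(u)\,du. \tag{9}
$$

The steps of the score divide $[0,2]$ into blocks $j=1,\dots,N$. Block $j$ has width $\ell_j$, end heights $D_{j-1},D_j$, and score $(a_j,b_j)$. Its treated and control masses are

$$
\alpha_j=\tfrac12(\ell_j-D_j+D_{j-1}),\qquad \beta_j=\tfrac12(\ell_j+D_j-D_{j-1}).
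$$

Among 1-Lipschitz functions bounded by $L$ with these end heights, the largest integral over the block is

$$
T_j=\int_0^{\ell_j}\min\{D_{j-1}+t,\ D_j+\ell_j-t,\ L\}\,dt.
$$

It is therefore enough to prove

$$
J:=\frac12+\frac12\sum_jT_j-\sum_j\big[(1-a_j)\alpha_j+(1-b_j)\beta_j\big]\le\lambda L+c. \tag{10}
$$

We prove (10) by induction on $N$, for all monotone sequences of scores in $K$ and all heights and widths satisfying

$$
D_0=D_N=0,\qquad D_j\le L,\qquad \ell_j\ge|D_j-D_{j-1}|,\qquad \sum_j\ell_j=2.
$$

**Convexity in the widths.** Fix the heights and scores. We have

$$
\frac{\partial T_j}{\partial\ell_j}=\min\Big\{L,\ \frac{D_{j-1}+D_j+\ell_j}{2}\Big\},
$$

which is nondecreasing in $\ell_j$. The other terms of $J$ are affine in the widths. Thus $J$ is convex on the simplex of admissible widths, and we may assume that the widths form a vertex. All blocks except one, which we call central, then satisfy $\ell_j=|D_j-D_{j-1}|$. For each of them, $\alpha_j=0$ or $\beta_j=0$.

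**Merging blocks.** Suppose that $\alpha_j=0$ for some $j<N$. Merge blocks $j$ and $j+1$, and give the merged block the score of $j+1$. The subtracted sum in (10) does not increase, because $b_{j+1}\ge b_j$. The sum of the $T_j$ does not decrease, because a constraint on an intermediate height has been removed. The induction hypothesis applies.

If $\beta_j=0$ for some $j>1$, merge block $j$ into block $j-1$ in the same way, using $a_{j-1}\ge a_j$.

**The remaining case.** If no merge is possible, which includes the case $N=1$, a non-central block is either first and purely treated, or last and purely control. Let $(\alpha,\beta)$ be the masses of the central block, and $(a,b)$ its score.

Without the cap $L$, the maximizing function goes down by $1-\alpha$, up by $\beta$, down by $\alpha$, and up by $1-\beta$, always with slope $\pm1$. For this function, the right side of (9) equals $\alpha\beta$. The cap removes a triangle of area $(\alpha+\beta-1-L)_+^2$. Hence

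$$
J\le\alpha\beta-\tfrac12(\alpha+\beta-1-L)_+^2-(1-a)\alpha-(1-b)\beta\le\lambda L+c,
$$

by (8) and Lemma 2. ∎

### A.3 Proof of Theorem 1.1

Since $\mathcal R$ is closed, we may take a smoothed finite population. We first prove

$$
s\le\lambda q+c+2\sqrt{pA}. \tag{11}
$$

With finitely many strata, $p=0$ implies $s=0$. We may therefore assume $p>0$.

Let $K'=\{(1-b,1-a):(a,b)\in K\}$. This set is closed, is upward closed within the unit square, and contains the segment from $(1,0)$ to $(0,1)$. For $\theta\in[0,\pi/2]$, let $\rho(\theta)$ be the least $t\ge0$ with $t(\cos\theta,\sin\theta)\in K'$. Then

$$
\int_0^{\pi/2}\rho(\theta)^2\,d\theta=2A.
$$

By upward closure, $\rho(\theta)\cos\theta$ is nonincreasing and $\rho(\theta)\sin\theta$ is nondecreasing.

Since $p>0$, the curve $(1-F_1,F_0)$ avoids the origin. Write it in polar coordinates as $r(y)(\cos\theta(y),\sin\theta(y))$. The angle is nondecreasing from $0$ to $\pi/2$, and

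$$
r^2\,d\theta=F_0\,dF_1+(1-F_1)\,dF_0,\qquad \int r^2\,d\theta=2p.
$$

Define a monotone score by $1-a=\rho(\theta)\sin\theta$ and $1-b=\rho(\theta)\cos\theta$, with $\theta=\theta(y)$. Then

$$
\int(1-a)\,dF_1+\int(1-b)\,dF_0=\int\rho\,r\,d\theta\le2\sqrt{pA}.
$$

This use of Cauchy–Schwarz is the planar case of the dual Minkowski inequality (Lutwak, 1975). Proposition 1 now gives (11).

Thus $s\le\Gamma(p,q)$. Applying its consequence (4) with the covariates removed gives $p\le1-(1-q)^2/2$. Exchanging the arms replaces $(p,s,q)$ by $(1-p,1-s,1-q)$, and gives the other two constraints. ∎

## B Proof: Attainment

### B.1 Elementary strata and three operations

Let $\mathcal E$ be the compact set of $(\alpha,\beta,z)$ with $\alpha,\beta\in[0,1]$ and $0\le z\le(\alpha+\beta-1)_+$. Take $U^-<U<U^+$, and let $V$ be uniform on $[0,1]$. An *elementary stratum* has the following outcome laws in $\mathbb R^3$, ordered lexicographically:

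$$
Y(1)=\begin{cases}(U^-,0,0)&\text{w.p. }1-\alpha,\\ (U,V,0)&\text{w.p. }z,\\ (U,2,0)&\text{w.p. }\alpha-z,\end{cases}
\qquad
Y(0)=\begin{cases}(U,-1,1)&\text{w.p. }\beta-z,\\ (U,V,1)&\text{w.p. }z,\\ (U^+,0,1)&\text{w.p. }1-\beta.\end{cases}
$$

Couple the two middle cases with each other, using the same $V$. This produces a loss. On the remaining mass $1-z$, make the events $\{Y(1)=(U,2,0)\}$ and $\{Y(0)=(U,-1,1)\}$ overlap as little as possible. The matched and individual win probabilities of the stratum are then

$$
S=\alpha\beta-z^2/2,\qquad Q=(\alpha+\beta-1)_+-z.
$$

For $\lambda\in[0,1]$, the choice $z=\min\{\lambda,(\alpha+\beta-1)_+\}$ gives

$$
S-\lambda Q=G_\lambda(\alpha,\beta),\qquad\text{with }Q=0\text{ if }\lambda=1. \tag{12}
$$

Let $\Pi$ be a probability law on $\mathcal E$. Draw $(\alpha,\beta,z)\sim\Pi$ jointly with a uniform $U\in(0,1)$, so that the polar angle of $(\alpha,\beta)$ is a nondecreasing function of $U$. The angle at the origin is taken to be zero. This is the likelihood-ratio ordering of the Neyman–Pearson lemma.

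Take $X=(U,\alpha,\beta,z)$, $U^-=-1$ and $U^+=2$. With primes denoting an independent copy, the resulting population has

$$
\tau_{\rm pop}=\mathbb E[\alpha\beta'\mathbf 1\{U>U'\}]=\tfrac12\,\mathbb E\min(\alpha\beta',\alpha'\beta)=:\tfrac12\,n(\Pi)^2.
$$

The function $n$ is weakly continuous. It is also convex, because

$$
n(\Pi)^2=\int_0^\infty\big(\mathbb E_\Pi[\alpha\mathbf 1\{\beta>t\alpha\}]\big)^2\,dt.
$$

We use three operations on populations, each with a parameter $t\in[0,1]$.

- **(O1)** With independent probability $t$, redraw the potential outcomes conditionally independently given $X$. This replaces $q$ by $(1-t)q+ts$.
- **(O2)** Add an independent Bernoulli($t$) variable to the covariates. When it equals 1, add both potential outcomes as well. This replaces $s$ by $(1-t)s+tq$.
- **(O3)** Add an independent real variable $B$ to the covariates, and make it the highest-priority component of both potential outcomes. Choose its law so that two independent copies agree with probability $t$. This replaces $p$ by $tp+(1-t)/2$.

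Each operation leaves the other two measures unchanged. The first two also preserve the marginal outcome laws.

### B.2 The upper boundary

**Lemma 3.** If $p,q\ge0$ and $s\le\Gamma(p,q)$, there is a law $\Pi$ with $n(\Pi)\le\sqrt{2p}$, $\mathbb E_\Pi S\ge s$ and $\mathbb E_\Pi Q\le q$.

*Proof.* Consider the points $(r_0,s_0,q_0)$ for which some $\Pi$ has $n(\Pi)\le r_0$, $\mathbb E_\Pi S\ge s_0$ and $\mathbb E_\Pi Q\le q_0$. They form a closed convex set. If $(\sqrt{2p},s,q)$ is outside it, there are $\eta,\lambda,\kappa\ge0$ such that

$$
\eta s-\lambda q-\kappa\sqrt{2p}>\sup_\Pi\big\{\mathbb E_\Pi[\eta S-\lambda Q]-\kappa\,n(\Pi)\big\}.
$$

The supremum is nonnegative, as $\alpha=\beta=0$ shows. Thus $\eta>0$, and we may take $\eta=1$.

Choose $z$ as in (12). If $\lambda>1$, replace $\lambda$ by 1: this does not decrease the left side, and the chosen strata have $Q=0$. We obtain $\lambda\in[0,1]$ such that

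$$
s-\lambda q-\kappa\sqrt{2p}>\mathbb E_\Pi G_\lambda-\kappa\,n(\Pi)\qquad\text{for every }\Pi.
$$

To contradict $s\le\Gamma(p,q)$, it suffices to find $c\ge0$ and $\Pi$ with

$$
\sqrt{2A(\lambda,c)}\le\kappa,\qquad \mathbb E_\Pi G_\lambda-\kappa\,n(\Pi)=c. \tag{13}
$$

If $\kappa\ge\sqrt{2A(\lambda,0)}$, take $c=0$ and $(\alpha,\beta)=(0,0)$. If $\kappa=0$, take $c=\bar c(\lambda)$ and $(\alpha,\beta)=(1,1)$.

Otherwise, continuity gives $c\in(0,\bar c(\lambda))$ with $\sqrt{2A}=\kappa$. The boundary of $K$ inside the square runs from a point $(1,b_0)$ to $(b_0,1)$. It consists of pieces of the circle and of the line. Set $(\alpha,\beta)=(a,b)$ on the circular pieces, and $(\alpha,\beta)=(1,1)$ on the straight piece. In both cases this is an outward normal vector, so its angle is nondecreasing along the boundary.

Parametrize the boundary by $t\in[0,Z]$ with velocity $(\dot a,\dot b)=(-\beta,\alpha)$. Let $\Pi$ be the law obtained by drawing $t$ uniformly. Since $\int_0^t\beta=1-a(t)$,

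$$
\tfrac12n(\Pi)^2=\frac1{Z^2}\int_0^Z\alpha(t)\,(1-a(t))\,dt=\frac1{Z^2}\int(1-a)\,db=\frac A{Z^2}.
$$

Thus $n(\Pi)=\kappa/Z$. The equality cases of Lemma 2 give

$$
\mathbb E_\Pi G_\lambda=c+\frac1Z\Big[\int(1-a)\,db+\int(1-b)\,|da|\Big]=c+\frac{2A}Z=c+\kappa\,n(\Pi).
$$

This is (13). ∎

### B.3 Proof of Theorem 1.2

Let $(p,s,q)\in\mathcal R$. By exchanging the arms, we may assume $p\le1/2$.

Suppose that $s\ge q$. Lemma 3 gives a population with triple $(p_0,s_0,q_0)$, where $p_0\le p$ and $q_0\le q\le s\le s_0$. Apply (O1) to reach $q$, then (O2) to reach $s$, and then (O3) to reach $p$.

Suppose that $s<q$. The definition of $\mathcal R$ gives $p\ge q^2/2$, and the mirror image of (4) gives $s\ge q^2/2$. Take a population without covariates in which

$$
(Y(1),Y(0))=
\begin{cases}
\big((V,0,1),(V,0,0)\big)&\text{w.p. }q,\\
\big((-1,0,1),(2,0,0)\big)&\text{w.p. }1-q.
\end{cases}
$$

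Its triple is $(q^2/2,q^2/2,q)$. Apply (O2) and (O3).

In both cases the outcomes lie in $\mathbb R^4$, and their last component rules out ties between arms. Lemma 1 gives the finite approximations. ∎

## C Proof: Win Ratio and corollaries

*Proof of Theorem 2.* We use a tensor-power argument. Take $k$ independent copies of $(X,Y(1),Y(0))$. Form a population whose covariate is the vector of all $k$ covariates, and whose outcomes lie in $\mathcal Y^k$, ordered lexicographically.

Fix one of the three types of comparison, and let $W$ and $T<1$ be its original win and tie probabilities. In the new population, the $k$ componentwise comparisons are independent and have these same probabilities. The probability of a win is therefore

$$
W(1+T+\dots+T^{k-1})\longrightarrow\frac W{1-T}=\frac{\mathrm{WR}}{1+\mathrm{WR}}.
$$

Theorem 1.1 with $\vartheta=0$ applies for each $k$, and $\mathcal R$ is closed. This proves one inclusion. The other follows because the populations of Theorem 1.2 have no ties. ∎

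*Proof of Corollary 1.* Since $\sqrt{2p}\le p+1/2$, inequality (3) implies

$$
s\le\lambda q+(1-\lambda)p+\tfrac12(1-\lambda+\lambda^2). \tag{14}
$$

Elementary strata with $\alpha=\beta=1$ give the triples

$$
\big(\tfrac12,\ 1-\tfrac12z^2,\ 1-z\big),\qquad z\in[0,1]. \tag{15}
$$

1. Taking $\lambda=1/2$ in (14) and in its mirror image gives $|s-(p+q)/2|\le3/8$. Hence $|s-q|\le3/8+|p-q|/2$, which implies the upper bound. The first constraint defining $\mathcal R$ implies $|p-q|\le1/2$, which gives the lower bound. The two bounds are attained in (15) at $z=1/2$ and $z=0$ respectively.

2. By symmetry, assume $s>p$. If $|s-q|\ge|p-q|$, then $q\le(p+s)/2$, and (14) yields
$$
s-p\le\frac{1-\lambda+\lambda^2}{2-\lambda}.
$$
At $\lambda=2-\sqrt3$ the right side equals $2\sqrt3-3$. For $z=2-\sqrt3$, the triple (15) has $s-p=2\sqrt3-3$ and $q=(p+s)/2$, so the constant cannot be lowered.

3. The inequality is (5). For equality, with probability $t$ take $(\alpha,\beta)=(\cos\phi,\sin\phi)$ and $z=\alpha+\beta-1$, where $\phi$ is uniform on $[0,\pi/2]$. Otherwise take $\alpha=\beta=z=0$. The triple is
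$$
\big(t^2(4-\pi)/\pi^2,\ \ t(4-\pi)/\pi,\ \ 0\big). \qquad ∎
$$

*Proof of Corollary 2.* The inequalities defining $\mathcal R$ with $\lambda=0$ do not involve $q$, and hold because $(p,s)$ comes from a population. Solving all the other inequalities for $q$ gives the stated interval. Theorem 1.2 shows that each of its points is attained.

If $p\le1/2$, then $q\le\sqrt{2p}\le1$. Taking $\lambda=\sqrt{2p}-q$ in (3) gives $s\le\sqrt{2p}-(\sqrt{2p}-q)^2/2$, which is (6). The last statement follows from (6) and its mirror image. ∎

## D Proof: Known marginals

*Proof of Theorem 3.* Let $\mathcal S$ be the closure of the set of attainable pairs $(s,q)$. It is compact. It is convex, because two populations can be mixed with the mixing variable included in the covariates. It is also stable under (O1) and (O2).

**Necessity.** Theorem 1 gives $s\ge q^2/2$. The densities cross at most once, so $\sup(F_1-F_0)=1-\Omega$. The argument of (1), with the arms exchanged, gives $q\le\Omega$.

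Fix $(\lambda,c)$. For each direction in the positive quadrant, choose a point on the upper-right boundary of $K$ that maximizes the inner product with that direction. By convexity, this point moves monotonically along the boundary as the angle increases. The angle of $(f_1(y),f_0(y))$ is nondecreasing by Assumption 2, and we extend it monotonically to the set where both densities vanish. We obtain a monotone score $(a(y),b(y))$ that attains the minimum defining $M(\lambda,c)$. Proposition 1 gives the upper bound in (7).

**Passing to real outcomes.** The constructions below have outcomes in $\mathbb R^3$, with first components of densities $f_1$ and $f_0$, and with no ties between arms. In each arm there are finitely many cases. Given the case, the first component has a density and is independent of the other two, which are bounded.

Replace $(y_1,y_2,y_3)$ by $y_1+\varepsilon y_2+\varepsilon^2y_3$. As $\varepsilon\to0$, the win probabilities converge by dominated convergence. The marginals converge in total variation, by continuity of translations in $L^1$. A maximal coupling then restores the exact marginals, while changing each potential outcome with probability $o(1)$. This changes $s$ and $q$ by $o(1)$. Each construction therefore gives a point of $\mathcal S$.

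**The lower boundary.** If $\Omega=0$, necessity shows that $\mathcal S=\{(0,0)\}$, which is the set (7). Otherwise fix $0\le q<\Omega$, and define the densities

$$
h=\frac{\min(f_0,f_1)}\Omega,\qquad h^-=\frac{f_1-qh}{1-q},\qquad h^+=\frac{f_0-qh}{1-q}.
$$

The ratio $h/f_1$ is nondecreasing and $h/f_0$ is nonincreasing. Hence $f_1,h,f_0$ are in increasing stochastic order, and so are $h^-,h,h^+$. Take as covariates a quantile coupling $U^-\le U\le U^+$ of these last three densities. Independently of the covariates, set

$$
(Y(1),Y(0))=
\begin{cases}
\big((U,V,1),(U,V,0)\big)&\text{w.p. }q,\\
\big((U^-,-1,1),(U^+,2,0)\big)&\text{w.p. }1-q.
\end{cases}
$$

This shows that $(q^2/2,q)\in\mathcal S$. The case $q=\Omega$ follows by closure.

**The upper boundary.** Fix $\lambda\in[0,1]$. We claim that there are $c\ge0$ and $(s_0,q_0)\in\mathcal S$ with

$$
s_0-\lambda q_0=c+M(\lambda,c),\qquad\text{and }q_0=0\text{ if }\lambda=1. \tag{16}
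$$

Let $\mathcal M$ be the set of finite measures $\Pi$ on points $(u,\alpha,\beta)\in[-\infty,\infty]\times[0,1]^2$ such that, for every Borel set $E$,

$$
\int_{u\in E}\alpha\,d\Pi\le\int_Ef_1,\qquad \int_{u\in E}\beta\,d\Pi\le\int_Ef_0.
$$

Let $v(t)$ be the maximum of $\int G_\lambda\,d\Pi$ over measures in $\mathcal M$ of mass $t$. It exists by weak compactness. The function $v$ is concave. It is nondecreasing, since mass can be added at $\alpha=\beta=0$.

Let $c\ge0$ be a supergradient of $v$ at 1, and let $\Pi^*$ be optimal for mass 1. Then $\Pi^*$ maximizes $\int(G_\lambda-c)\,d\Pi$ over all of $\mathcal M$. Since $G_\lambda=0$ when $\alpha\beta=0$, we may assume that under $\Pi^*$ either $\alpha\beta>0$ or $\alpha=\beta=0$.

Use the score $(a(u),b(u))$ constructed above for this pair $(\lambda,c)$. By Lemma 2, every $\Pi\in\mathcal M$ satisfies

$$
\int(G_\lambda-c)\,d\Pi\le\int\big[(1-a)\alpha+(1-b)\beta\big]\,d\Pi\le M(\lambda,c). \tag{17}
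$$

Equality is attainable. The point $(a,b)$ maximizes $af_1+bf_0$ over $K$. It remains a maximizer when the constraints $a,b\ge0$ are dropped, because $(1,0)$ and $(0,1)$ belong to $K$. The Karush–Kuhn–Tucker conditions give

$$
(f_1,f_0)=\omega_1(a,b)+\omega_2(1,1)+(d_1,d_0),
$$

with nonnegative multipliers. The multipliers $\omega_1,\omega_2,d_1,d_0$ vanish unless, respectively, $(a,b)$ is on the circle, $(a,b)$ is on the line, $a=1$, and $b=1$. Choosing the multipliers of least norm makes them measurable in $u$. We also have $\omega_1+\omega_2\le f_0+f_1$. The measure

$$
du\,\big[\omega_1\delta_{(a,b)}+\omega_2\delta_{(1,1)}\big]
$$

thus belongs to $\mathcal M$, and gives equality throughout (17) by Lemma 2.

Consequently $\Pi^*$ also gives equality throughout (17). This has three consequences.

1. The unused treated mass, $f_1\,du$ minus the $u$-marginal of $\alpha\,\Pi^*$, lies in the initial interval $\{a=1\}$. The unused control mass lies in the final interval $\{b=1\}$.
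2. For $\Pi^*$-almost every point with $\alpha\beta>0$ and $\alpha<1$, we have $a(u)<1$. Indeed, equality holds in Lemma 2 there, and $\partial_\alpha G_\lambda\ge\beta-(\alpha+\beta-1)_+>0$. If $a(u)=1$, increasing $\alpha$ would contradict that lemma. Likewise, $\alpha\beta>0$ and $\beta<1$ imply $b(u)<1$.
3. If $\Pi^*$ charges $\alpha=\beta=0$, then $c=0$. In that case $(1,1)\notin K$, so the interval $\{a=1\}$ lies strictly to the left of $\{b=1\}$.

Form elementary strata with $(U,\alpha,\beta)\sim\Pi^*$ and $z$ as in (12). Draw $U^-$ and $U^+$ independently from the normalized unused treated and control masses. If one of these masses is zero, the corresponding variable is never used.

The three facts show that, in every stratum, a treated outcome placed at $U^-$ loses to every control outcome, and a control outcome placed at $U^+$ beats every treated outcome. Formula (12) therefore applies. The first components have densities $f_1$ and $f_0$, and

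$$
s_0-\lambda q_0=\int G_\lambda\,d\Pi^*=c+M(\lambda,c).
$$

This proves (16).

**Filling the region.** Let $(s,q)$ belong to (7). If $s\le q$, apply (O2) to $(q^2/2,q)$.

If $s>q$, we claim that $\mathcal S$ contains a point $(s_1,q_1)$ with $s_1\ge s$ and $q_1\le q$. Otherwise, since $(0,0)\in\mathcal S$, separation gives $\lambda\ge0$ with

$$
s-\lambda q>\max_{(s_0,q_0)\in\mathcal S}(s_0-\lambda q_0).
$$

Applying (16) with $\min(\lambda,1)$ contradicts the upper bound in (7). Starting from $(s_1,q_1)$, operations (O1) and (O2) reach $(s,q)$. ∎
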